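# Agnostic PAC Learning with Bandit Feedback: A Sharp Threshold and No Finite Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Meng, Moran and Shaeiri showed that one parameter, the bandit DS dimension, determines the realizable sample complexity of multiclass learning with bandit feedback up to logarithmic factors. They asked for an extension to the agnostic setting. We prove that no characterization of this form exists there.

We construct a finite class with $K$ labels whose agnostic sample complexity jumps by a factor $\widetilde\Theta(\sqrt K)$ when the excess error $\epsilon$ shrinks by a factor $1+o(1)$. No class has a larger jump. From such classes we determine all the ways in which the sample complexity can depend on $\epsilon$: apart from monotonicity and explicit upper and lower envelopes, the dependence is arbitrary. Finally, any $t$ dimensions that are monotone under inclusion leave a gap of $\widetilde\Omega(K^{1/(t+2)})$ between upper and lower bounds, and this exponent is nearly optimal.

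## 1 Introduction

In multiclass learning with bandit feedback, examples $(x,y)$ are drawn independently from an unknown distribution on $\mathcal X\times[K]$. The learner sees $x$, guesses a label, and is told only whether the guess equals $y$. In the agnostic setting the distribution is arbitrary, and the final predictor must be within $\epsilon$ of the best accuracy in a given class $\mathcal H$. Write $m_{\mathcal H}(\epsilon)$ for the number of rounds needed at constant confidence, and $d$ for the Natarajan dimension of $\mathcal H$.

Two neighboring problems are understood class by class.

- With bandit feedback and realizable data, the sample complexity of a non-trivial class is $\widetilde\Theta(B/\epsilon)$, where $B$ is the bandit DS dimension [HMMS26].
- With full labels and agnostic data, it is $\widetilde\Theta(\mathrm{DS}/\epsilon+d/\epsilon^2)$, where $\mathrm{DS}$ is the DS dimension [CEH+25, Pab26].

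For agnostic bandit learning, Erez et al. [ECC+26] proved the upper bound $\widetilde O(Kd/\epsilon+d/\epsilon^2)$, which is tight for the worst class. Extending the class-by-class theory to this setting is the first open direction in [HMMS26]. The results above suggest a formula such as $B/\epsilon+d/\epsilon^2$, perhaps with a few more terms and dimensions. This leads to our question:

> *Is the agnostic sample complexity of a class under bandit feedback determined by finitely many dimensions, and how can it depend on $\epsilon$?*

### 1.1 Overview of the Main Results

In each formula above, halving $\epsilon$ costs a constant factor. Our first result shows that agnostic bandit learning can instead have a sharp threshold.

**Theorem 1.1 (Sharp threshold).** For every sufficiently large power of four $K$, there is a finite class with $K$ labels, $d=K^{O(1)}$ and $B=\widetilde\Theta(d\sqrt K)$ such that

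$$
m_{\mathcal H}(\epsilon)=
\begin{cases}
\widetilde\Theta(B/\epsilon) & \text{if }\ \dfrac{1+4/\log K}{\sqrt K}\le\epsilon\le\dfrac1{16},\\[3mm]
\widetilde\Theta(\sqrt K\,B/\epsilon) & \text{if }\ \dfrac1K\le\epsilon\le\dfrac{1-4/\log K}{\sqrt K}.
\end{cases}
$$

Conversely, every class with $K$ labels satisfies $m_{\mathcal H}(\epsilon/2)\le\widetilde O(\sqrt K)\,m_{\mathcal H}(\epsilon)$ for all $\epsilon\le1/16$.

Above the threshold, this class is as cheap to learn as in the realizable setting. Just below it, the class is as expensive as the worst class of the same Natarajan dimension.

Thresholds can be placed at many scales at once. Call a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$ a *$K$-profile* if

$$
u\le\psi(u)\le\min\{u\,\psi(1),\ \max(K,u)\}\qquad\text{for all }u\ge1.
$$

**Theorem 1.2 (All learning curves).** Every class with $K$ labels and $1\le d<\infty$ has a $K$-profile $\psi$ such that, for all $\epsilon\le1/32$,

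$$
\widetilde\Omega\Big(\frac d\epsilon\,\psi\Big(\frac1{32\epsilon}\Big)\Big)\le m_{\mathcal H}(\epsilon)\le\widetilde O\Big(\frac d\epsilon\,\psi\Big(\frac2\epsilon\Big)\Big).\tag{1}
$$

Conversely, for every sufficiently large power of two $K$ and every $K$-profile $\psi$, some finite class with $K$ labels and $d=K^{O(1)}$ satisfies (1).

Our last result rules out a characterization by any fixed number of dimensions. A *monotone dimension* is any assignment of numbers to classes such that $\mathcal H\subseteq\mathcal H'$ implies $\dim(\mathcal H)\le\dim(\mathcal H')$. The Natarajan, graph, DS, list DS, bandit DS and Littlestone dimensions are all monotone.

**Theorem 1.3 (No finite characterization).** There are absolute constants $C,q_0$ with the following property. Let $t\ge1$, let $q\ge q_0$ be a power of two, and let $K=q^{t+2}$. For any monotone dimensions $\dim_1,\dots,\dim_t$, there are finite classes $\mathcal H,\mathcal H'$ with $K$ labels and Natarajan dimension $K^{O(1)}$, and an $\epsilon\ge1/K$, such that

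$$
\dim_r(\mathcal H)\le\dim_r(\mathcal H')\ \text{ for all }r,\qquad\text{but}\qquad m_{\mathcal H}(\epsilon)\ge\frac{K^{1/(t+2)}}{\log^CK}\,m_{\mathcal H'}(\epsilon).
$$

Thus no formula $F(\dim_1,\dots,\dim_t,K,\epsilon)$ that is nondecreasing in the dimensions is correct up to logarithmic factors. This holds even for $t=o(\log K/\log\log K)$. Remark 4.6 shows that a gap of $\widetilde O(K^{1/t})$ is achievable.

### 1.2 Overview of the Techniques

**Labels with two parts.** A label is a pair $(a,c)\in[g]\times[L]$, which we call its *symbol* and its *value*. The symbols of a hypothesis follow a codeword $\theta$ of a random code. The instance space is split into $b$ blocks, and in each block the values follow a separate polynomial. If $\theta$ is known, learning costs about $bL/\epsilon+b/\epsilon^2$ rounds.

**Lower bound.** Let the symbol be uniformly random. Let the value follow the polynomial when the symbol agrees with $\theta$, and be random otherwise. The best hypothesis then has accuracy $1/g$. A block reveals almost nothing until the learner has made many correct guesses along $\theta$ in that block. Each block can be used to test a few codewords, but there are far more codewords than blocks. The learner therefore pays an extra factor $g$.

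**Upper bound.** This way of hiding $\theta$ uses all $g$ symbols equally, which caps the accuracy at $1/g$. In any distribution, only a few codewords carry noticeably more than $1/g$ of the mass outside a few heavy coordinates. There are enough blocks to evaluate all these codewords in parallel, each on its own random set of blocks. The factor $g$ disappears.

## 2 Related Work

**Bandit classification.** The PAC problem goes back to Daniely et al. [DSBS15]. Hanneke et al. [HMMS26] introduced the bandit DS dimension and the ListCascade algorithm. Agnostic rates with leading term $d/\epsilon^2$ were obtained in [ECK+24] and made optimal in the worst case in [ECC+26]. The closest negative result is that of Zhang, Yang and Wang [ZYW26]. They show that in the realizable setting, $B$ and two related parameters do not determine the dependence on the confidence. Their class also has labels consisting of a group and an algebraically defined value. Our results concern the dependence on $\epsilon$ at constant confidence, and apply to arbitrary monotone dimensions.

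**Limits of dimensions.** Characterizations by dimensions have been ruled out for distribution learning [LB23] and for general structured bandits [HY23, BPDS25]. Here the obstruction is quantitative and arises for finite classes under the zero-one loss, although learnability itself is characterized by the Natarajan dimension.

**Borrowed tools.** Lemma 4.1 is a soft list-decoding property of random codes, in the spirit of extractor codes [TZ04]. Combining inclusion–exclusion with limited independence follows [EGL+92]. The appendix adapts the multiplicative-weights method of [CEH+25, ECC+26] and the shrinking lists of [HMMS26].

## 3 Preliminaries

We identify functions, partial functions and list predictors with their graphs in $\mathcal X\times[K]$. Thus $\mathcal D(h)$ is the accuracy of $h$ under $\mathcal D$. The *width* of a subset of $\mathcal X\times[K]$ is the largest number of labels it contains at one instance. We make the usual measurability assumptions.

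Let $m_{\mathcal H}(\epsilon,\delta)$ be the least number of rounds in which some learner, for every $\mathcal D$, outputs $\hat h:\mathcal X\to[K]$ satisfying

$$\mathcal D(\hat h)\ge\sup_{h\in\mathcal H}\mathcal D(h)-\epsilon$$

with probability at least $1-\delta$. Learners may be adaptive, randomized and improper. We set $m_{\mathcal H}(\epsilon)=m_{\mathcal H}(\epsilon,1/16)$. Passing to a subclass or restricting the instance space cannot increase this quantity.

A *pseudo-box* with multiplicities $N_1,\dots,N_r\ge1$ is a nonempty subset of $[K]^r$ in which, for each $i$, each vector has at least $N_i$ neighbors differing from it only in coordinate $i$. The dimension $B$ is the largest $\sum_iN_i$ over pseudo-boxes contained in restrictions of $\mathcal H$. The dimension $d$ is the largest $r$ such that a restriction to $r$ points contains a product of $r$ two-element sets. In particular $d\le B$.

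We assume $1\le d<\infty$. We write $\log$ for the binary logarithm. Tildes hide fixed powers of $\log(Kd/\epsilon)$, and of $\log(1/\eta)$ and $\log(1/\delta)$ where these parameters occur. We use four known facts.

- **(F1)** For $\epsilon\le1/16$, we have $\Omega(d/\epsilon^2)\le m_{\mathcal H}(\epsilon)\le\widetilde O(Kd/\epsilon+d/\epsilon^2)$. The lower bound holds even with full labels [DSBS15], and the upper bound is from [ECC+26].
- **(F2)** If $B$ is attained on at least two instances, then $\Omega(B/\epsilon)$ rounds are needed for $\epsilon,\delta\le1/16$, even on realizable distributions [HMMS26].
- **(F3)** For each $\ell$, there is a deterministic learner of lists of width $\ell$ whose expected error on $n$ labeled realizable examples is at most $12B\log K/(\ell(n+1))$. This is the leave-one-out bound of [HMMS26], combined with the fact that the $\lceil\ell/2\rceil$-DS dimension is at most $2B/\ell$.
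- **(F4)** The class has at most $(nK^2)^d$ restrictions to $n$ points. With probability $1-\delta$, every member consistent with $\widetilde O(d/\eta)$ labeled realizable examples has error at most $\eta$ [DSBS15].

**Lemma 3.1 (Dilution).** For $0<\alpha\le1$,

$$m_{\mathcal H}(\epsilon,1/8)\le16\alpha\,m_{\mathcal H}(\alpha\epsilon).$$

Consequently, $\epsilon\,m_{\mathcal H}(\epsilon)=O(\epsilon'm_{\mathcal H}(\epsilon'))$ whenever $2\epsilon'\le\epsilon\le1/16$.

*Proof.* Let $\mathcal D'$ draw from $\mathcal D$ with probability $\alpha$, and otherwise give a fixed instance with a uniform label. Every predictor has $\mathcal D'(h)=\alpha\mathcal D(h)+(1-\alpha)/K$. So an $\alpha\epsilon$-optimal predictor for $\mathcal D'$ is $\epsilon$-optimal for $\mathcal D$. Simulating $m$ rounds of $\mathcal D'$ uses more than $16\alpha m$ rounds of $\mathcal D$ with probability at most $1/16$. This proves the first claim.

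Apply it at accuracy $\epsilon/2$ with $\alpha=2\epsilon'/\epsilon$. Run the resulting learner twice, and keep the better output after testing each for $O(1/\epsilon^2)$ rounds. This gives $m_{\mathcal H}(\epsilon)\le64(\epsilon'/\epsilon)m_{\mathcal H}(\epsilon')+O(1/\epsilon^2)$. By (F1), the first term dominates up to a constant. ∎

The next two lemmas are proved in Appendix A. The first is essentially the estimation guarantee of [ECC+26]. The second is needed only for the statements about all classes in Theorems 1.1 and 1.2.

**Lemma 3.2 (Uniform estimation).** Let $\mathcal G$ be a finite family of partial functions whose union has width at most $L$. In $\widetilde O(L/\eta+1/\eta^2)\cdot\ln(2|\mathcal G|)$ rounds one can estimate $\mathcal D(h)$ within $\eta$ for all $h\in\mathcal G$, with probability $1-\delta$.

**Lemma 3.3 (Upper envelope).** For $\epsilon\le1/16$, we have $m_{\mathcal H}(\epsilon)\le\widetilde O\big(m_{\mathcal H}(1/16)/\epsilon^2\big)$.

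## 4 Construction and Analysis

Let $K$ be a sufficiently large power of two; $o(1)$ refers to $K\to\infty$. Let $g,L\ge2$ be powers of two with $gL\le K$, and let $b$ be an integer with $K^{20}\le b\le K^{21}$. We have not optimized the exponents. Set

$$
\kappa=\log K,\qquad\gamma=1/\kappa,\qquad s=\kappa^4,\qquad n=gs,\qquad\tau=32\kappa^6.
$$

A *weighting* is a function $w:[n]\times[g]\to[0,1/n]$ whose values sum to at most $1$. For $\theta:[n]\to[g]$, put $w(\theta)=\sum_zw(z,\theta(z))$. We say that $w$ *favors* $\theta$ if $w(\theta)>(1+\gamma)/g$.

**Lemma 4.1 (The code).** There is a family $\Theta$ of $M=K^{25}$ functions $[n]\to[g]$, counted with multiplicity, such that every weighting favors at most $K^3$ of them.

*Proof.* Round the values of a weighting up to multiples of $\gamma/(2ng)$. They remain at most $1/n$, and their sum is at most $1+\gamma/2$. There are at most $(2g\kappa+1)^{ng}<e^{K^3}$ rounded functions.

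Fix one of them, $w$. For uniform $\theta$, the variable $nw(\theta)$ is a sum of independent $[0,1]$ variables with total mean at most $(1+\gamma/2)s$. By Bernstein's inequality, it exceeds $(1+\gamma)s$ with probability at most $e^{-\gamma^2s/12}\le1/(eM)$. Among $M$ independent choices, this happens at least $K^3$ times with probability at most $M^{K^3}(eM)^{-K^3}=e^{-K^3}$. A union bound finishes the proof. ∎

Let $\mathbb F$ be the field with $K^{50}$ elements, and fix $\phi:\mathbb F\to[L]$ with fibers of equal size. Let $\mathcal P$ be the family of functions $\phi\circ P$, indexed by the polynomials $P$ over $\mathbb F$ of degree less than $2\tau$. At any $2\tau$ distinct points, a random member of $\mathcal P$ takes independent uniform values.

Regard $[g]\times[L]$ as a subset of $[K]$. The class $\mathcal H(g,L,b)$ has instance space $\mathcal X=[b]\times[n]\times\mathbb F$ and consists of the functions

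$$
h_{\theta,f}(i,z,v)=\big(\theta(z),f_i(v)\big),\qquad\theta\in\Theta,\quad f=(f_1,\dots,f_b)\in\mathcal P^b.
$$

We call $i$ the *block* of the instance. Define

$$
\epsilon_+=\frac{1+4\gamma}g,\qquad\epsilon_-=\frac1g\Big(1-\frac1L\Big)\Big(1-\frac3{2g}\Big)\ge\frac1{8g}.
$$

**Theorem 4.2 (Upper bound).** For every $\epsilon\le1/16$, the class $\mathcal H(g,L,b)$ can be learned with failure probability $o(1)$ in $\widetilde O(bgL/\epsilon+b/\epsilon^2)$ rounds. If also $\epsilon\ge\epsilon_+$, then $\widetilde O(bL/\epsilon+b/\epsilon^2)$ rounds suffice.

**Theorem 4.3 (Lower bound).** For every $\epsilon\le1/16$, the class $\mathcal H=\mathcal H(g,L,b)$ has $m_{\mathcal H}(\epsilon)=\Omega(bL/\epsilon+b/\epsilon^2)$. If also $\epsilon\le\epsilon_-$, then $m_{\mathcal H}(\epsilon)=\Omega(bgL/\epsilon+b/\epsilon^2)$.

We first compute the dimensions of the class.

**Lemma 4.4.** The class $\mathcal H(g,L,b)$ has $b\le d\le\log|\mathcal H|=\widetilde O(b)$ and $B=\widetilde\Theta(bL)$.

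*Proof.* We have $\log|\mathcal H|\le\log M+2\tau b\log|\mathbb F|$. Fixing $\theta$ and one instance in each block gives a copy of $[L]^b$. Hence $d\ge b$ and $B\ge b(L-1)$.

A pseudo-box has at least $\prod_i(N_i+1)$ members, by induction on the slices along its last coordinate. So it has at most $\log|\mathcal H|$ coordinates. Suppose $r$ of them have $N_i\ge2L$. Fixing the other coordinates leaves a pseudo-box on these $r$, and the class has at most $ML^r$ restrictions to them. Thus $(2L)^r\le ML^r$, so $r\le\log M$. It follows that

$$B\le2L\log|\mathcal H|+K\log M=\widetilde O(bL).\qquad∎$$

### 4.1 Proof of Theorem 4.2

The first bound is Lemma 3.2 applied to the whole class. For the second, call a partial function $o$ from $[n]$ to $[g]$ an *option*, and define its *score* $V(o)$ by

$$
V_i(o)=\max_{f\in\mathcal P}\mathcal D\Big(\big\{((i,z,v),(o(z),f(v))):z\in\operatorname{dom}o,\ v\in\mathbb F\big\}\Big),\qquad V(o)=\sum_{i=1}^bV_i(o).
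$$

The best accuracy in the class is $\max_{\theta\in\Theta}V(\theta)$. The next lemma says that scoring $K^4$ options costs about as much as learning one.

**Lemma 4.5 (Parallel scoring).** Let $K^{-2}\le\eta\le1/2$. Given at most $K^4$ options, one can estimate all their scores within $3\eta$, with probability $1-o(1)$, in $\widetilde O(bL/\eta+b/\eta^2)$ rounds.

*Proof.* By repeating options, assume they are $o_1,\dots,o_J$ with $J=K^4$. Let $\beta_i$ be the probability of block $i$, and put $\rho=K^{-13}$.

Observe $b$ instances, and let $A$ be the set of blocks with empirical frequency at least $\rho/2$. Then $|A|\le2/\rho\le b/J$. By a Chernoff bound, with probability $1-o(1)$ the set $A$ contains every block with $\beta_i>\rho$.

Assign each block outside $A$ to an independent uniform index in $[J]$, and let $I_j$ be the set assigned to $j$. For any numbers $0\le\alpha_i\le\beta_i$, the variable $J\sum_{i\in I_j}\alpha_i$ has mean $\sum_{i\notin A}\alpha_i$ and variance at most $J\rho$. It therefore deviates from its mean by more than $\eta$ with probability at most $J\rho/\eta^2\le K^{-5}$.

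Apply this for every $j$, once with $\alpha_i=\beta_i$ and once with $\alpha_i=V_i(o_j)$. With probability $1-o(1)$, all $2J$ deviations are at most $\eta$ and, by a Chernoff bound, every $|I_j|\le2b/J$. Fix such an outcome.

Let $\nu_j$ be the measure equal to $\mathcal D$ on the blocks of $A$, to $J\mathcal D$ on the blocks of $I_j$, and to zero elsewhere. Its total mass $\sigma_j$ lies in $[1-\eta,1+\eta]$. Let $\mathcal G_j$ consist of the partial functions

$$(i,z,v)\mapsto(o_j(z),f_i(v)),\qquad i\in A\cup I_j,\quad z\in\operatorname{dom}o_j,$$

with each $f_i\in\mathcal P$. Its union has width at most $L$, and $\ln|\mathcal G_j|=\widetilde O(b/J)$. Moreover,

$$
\max_{h\in\mathcal G_j}\nu_j(h)=\sum_{i\in A}V_i(o_j)+J\sum_{i\in I_j}V_i(o_j)
$$

is within $\eta$ of $V(o_j)$. Replacing $\nu_j$ by $\nu_j/\sigma_j$ changes this maximum by at most $\eta$.

Now run $J$ copies of the procedure of Lemma 3.2, with $\delta=K^{-5}$, where copy $j$ works on $\mathcal G_j$. Give a round to copy $j$ if its block is in $I_j$, and to a uniformly random copy if its block is in $A$. Copy $j$ receives a round with probability $\sigma_j/J\ge1/(2J)$, and its rounds are independent draws from $\nu_j/\sigma_j$.

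Each copy needs at most $T=\widetilde O((b/J)(L/\eta+1/\eta^2))$ rounds, where we may take $T\ge b/J$. By a Chernoff bound, all copies finish within $4JT$ rounds with probability $1-o(1)$. The largest estimate returned by copy $j$ is then within $3\eta$ of $V(o_j)$. ∎

Assume $\epsilon\ge\epsilon_+$, and put $\epsilon_1=\epsilon/(1+4\gamma)$ and $r=g\epsilon_1\ge1$. Let $p(z,a)$ be the probability that the instance has middle coordinate $z$ and the label has symbol $a$.

> **Algorithm 1: Learning above the threshold**
>
> 1. Guess uniformly in $[g]\times[L]$ to obtain estimates with $0\le\hat p\le p\le\hat p+\gamma\epsilon_1/n$.
> 2. Let $w=\min(\hat p/r,1/n)$. Let $\mathcal O$ consist of the codewords favored by $w$ and all one-point options $z\mapsto a$.
> 3. Score the options in $\mathcal O$ by Lemma 4.5, with $\eta=\gamma\epsilon_1/(12s)$.
> 4. A *plan* is a set of at most $2s$ options from $\mathcal O$ with disjoint domains. Choose the plan with the largest sum of estimated scores.
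> 5. Let $\mathcal G$ consist of the partial functions whose symbols follow this plan and whose values follow a separate $f\in\mathcal P^b$ for each option. Apply Lemma 3.2 to $\mathcal G$ with accuracy $\gamma\epsilon_1/2$ and $\delta=1/K$. Output any total extension of the member with the best estimate.

*Number of rounds.* By Hoeffding's inequality, Step 1 succeeds with probability $1-o(1)$ using $\widetilde O(K^2n^2/\epsilon_1^2)=\widetilde O(K^6)$ rounds. Then $w$ is a weighting, so $|\mathcal O|\le K^3+ng\le K^4$ by Lemma 4.1. Also $\eta\ge K^{-2}$, so Lemma 4.5 applies. In Step 5 the width is at most $L$ and $\ln|\mathcal G|=\widetilde O(b)$. The total is $\widetilde O(bL/\epsilon+b/\epsilon^2)$.

*Accuracy.* Let $\theta^*$ maximize $V$ over $\Theta$. We claim that some plan has total score at least $V(\theta^*)-(1+2\gamma)\epsilon_1$. If $w$ favors $\theta^*$, take the plan $\{\theta^*\}$.

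Otherwise $w(\theta^*)\le(1+\gamma)/g$. Let $Z=\{z:\hat p(z,\theta^*(z))>r/n\}$. Each $z\in Z$ contributes $1/n$ to $w(\theta^*)$, so $|Z|\le2s$. Outside $Z$ the truncation in $w$ has no effect along $\theta^*$, so

$$
\sum_{z\notin Z}p(z,\theta^*(z))\le r\,w(\theta^*)+\gamma\epsilon_1\le(1+2\gamma)\epsilon_1.
$$

Allowing a separate $f$ for each $z\in Z$ can only increase accuracy. Hence

$$
V(\theta^*)\le\sum_{z\in Z}V\big(z\mapsto\theta^*(z)\big)+(1+2\gamma)\epsilon_1,
$$

which proves the claim.

Every plan's total score is estimated within $6s\eta=\gamma\epsilon_1/2$, so Step 4 loses at most $\gamma\epsilon_1$. The best accuracy in $\mathcal G$ equals the chosen plan's total score, and Step 5 loses at most another $\gamma\epsilon_1$. The total loss is at most $(1+4\gamma)\epsilon_1=\epsilon$. ∎

### 4.2 Proof of Theorem 4.3

The first bound follows from (F1) and from (F2) applied to the copy of $[L]^b$. For the second, we show that at accuracy $\epsilon_-$ every learner using

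$$m_0=\tau bg^2L/32$$

rounds fails with probability $1-o(1)$ on some distribution. Lemma 3.1 then gives, for all $\epsilon\le\epsilon_-$,

$$m_{\mathcal H}(\epsilon)\ge\frac{\epsilon_-m_0}{16\epsilon}=\Omega(bgL/\epsilon).$$

**The distributions.** Under $\mathcal D_{\theta,f}$, the instance $(i,z,v)$ and the symbol $a$ are independent and uniform. The value is $f_i(v)$ if $a=\theta(z)$, and is uniform in $[L]$ otherwise. Thus $h_{\theta,f}$ has accuracy $1/g$. We choose $\theta\in\Theta$ and $f\in\mathcal P^b$ independently and uniformly.

It suffices to bound the average failure probability of a deterministic learner. Labels outside $[g]\times[L]$ are always wrong, so we may assume the learner never uses them. A *transcript* $\omega$ consists of the instances $(i_t,z_t,v_t)$ and the feedback bits. It determines the guesses $(\hat a_t,\hat c_t)$ and the output $\hat h$.

Let $P_0$ be the law of the transcript when instances and labels are independent and uniform in $\mathcal X$ and $[g]\times[L]$. Under $P_0$, each guess succeeds independently with probability $p_0=1/(gL)$. Let $P_\theta$ be the law of the transcript under $\mathcal D_{\theta,f}$, averaged over $f$.

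Call round $t$ a *$\theta$-round* if $\hat a_t=\theta(z_t)$. Call the pair $(\omega,\theta)$ *good* if:

1. the points $v_t$ are distinct;
2. each block has at most $\tau gL/8$ $\theta$-rounds;
3. each block has at most $\tau$ successful $\theta$-rounds;
4. the symbol of $\hat h$ agrees with $\theta$ on at most a $(1+\gamma)/g$ fraction of $\mathcal X$.

**Most pairs are good under $P_0$.** Draw $\omega\sim P_0$ and an independent uniform $\theta$. Condition 1 fails with probability at most $m_0^2/|\mathbb F|=o(1)$.

Each pair $(i,z)$ is visited $m_0/(bn)=\kappa^2gL$ times in expectation. By Chernoff and union bounds, with probability $1-o(1)$ no pair is visited more than twice that often. In this case the following $b+1$ functions are weightings:

$$
w_i(z,a)=\frac b{2m_0}\,\big|\{t:(i_t,z_t,\hat a_t)=(i,z,a)\}\big|\qquad(i\in[b]),
$$

$$
w_0(z,a)=\Pr_x\big[x\text{ has middle coordinate }z\text{ and }\hat h(x)\text{ has symbol }a\big].
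$$

By Lemma 4.1, the probability that any of them favors $\theta$ is at most $(b+1)K^3/M=o(1)$. If none does, condition 4 holds. Also, each block then has at most $(2m_0/b)(2/g)=\tau gL/8$ $\theta$-rounds, which is condition 2.

Whether a round is a $\theta$-round of block $i$ is decided before its feedback arrives. So the first $\tau gL/8$ such rounds contain at least $\tau$ successes with probability at most $(\tau/8)^\tau/\tau!\le(e/8)^\tau$. A union bound over the blocks handles condition 3. Altogether, the pair is good with probability $1-o(1)$.

**Good pairs are almost as likely under $P_\theta$.** Fix a good pair $(\omega,\theta)$. Under $\mathcal D_{\theta,f}$, a round that is not a $\theta$-round succeeds with probability $p_0$. A $\theta$-round succeeds with probability

$$\xi_t=\tfrac1g\,\mathbf 1\{f_{i_t}(v_t)=\hat c_t\}.$$

As functions of the random $f$, the variables $\xi_t$ have mean $p_0$ and are independent across blocks. By condition 1, they are $2\tau$-wise independent within each block.

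Fix a block, and let $S$ and $U$ be its successful and unsuccessful $\theta$-rounds. Then $|S|\le\tau$ and $|U|p_0\le\tau/8$. Let $e_j$ be the $j$th elementary symmetric polynomial in $(\xi_t)_{t\in U}$. The Bonferroni inequalities give

$$
\Big|\prod_{t\in U}(1-\xi_t)-\sum_{j<\tau}(-1)^je_j\Big|\le e_\tau.\tag{2}
$$

Multiply by $\prod_{t\in S}\xi_t$ and take expectations. Each monomial coming from $e_0,\dots,e_\tau$ has degree at most $2\tau$, so its expectation is obtained by setting every variable to $p_0$. Applying (2) again at that constant vector yields

$$
\mathbb E_f\Big[\prod_{t\in S}\xi_t\prod_{t\in U}(1-\xi_t)\Big]\ge p_0^{|S|}\Big((1-p_0)^{|U|}-2\frac{(|U|p_0)^\tau}{\tau!}\Big).
$$

We have $(|U|p_0)^\tau/\tau!\le(e/8)^\tau$ and $(1-p_0)^{|U|}\ge e^{-\tau/4}$. Since $e^{5/4}/8<1/2$, the right side is at least

$$(1-2^{1-\tau})\,p_0^{|S|}(1-p_0)^{|U|}.$$

Multiplying over the blocks gives $P_\theta(\omega)\ge(1-b2^{1-\tau})P_0(\omega)=(1-o(1))P_0(\omega)$. Summing over good pairs, we find that $(\omega,\theta)$ is good with probability $1-o(1)$ in the actual experiment too.

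**The learner fails on good pairs.** Let $\alpha$ be the fraction of instances where the symbol of $\hat h$ agrees with $\theta$. By condition 4, $\alpha<3/(2g)$. For every $f$, the accuracy of $\hat h$ is at most $\alpha/g+(1-\alpha)/(gL)$. Its excess error is therefore at least

$$\frac1g\Big(1-\frac1L\Big)(1-\alpha)>\epsilon_-.\qquad∎$$

### 4.3 Proofs of Theorems 1.1–1.3

*Proof of Theorem 1.1.* Take $g=L=\sqrt K$ and $b=K^{20}$. Then $\epsilon_-\ge(1-4\gamma)/g$, and the statements about this class follow from Theorems 4.2 and 4.3 and Lemma 4.4.

For an arbitrary class, Lemma 3.1 and monotonicity in $\epsilon$ give $m_{\mathcal H}(\epsilon)=\Omega(m_{\mathcal H}(1/16)/\epsilon)$. By Lemma 3.3, the ratio $m_{\mathcal H}(\epsilon/2)/m_{\mathcal H}(\epsilon)$ is therefore $\widetilde O(1/\epsilon)$. By (F1), it is also $\widetilde O(K\epsilon+1)$. The smaller of these bounds is $\widetilde O(\sqrt K)$. ∎

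The other two proofs use unions of at most $\kappa$ classes $\mathcal H(g_j,L_j,b_j)$. We place these classes on the product of their instance spaces, with each class reading only its own factor. A union inherits the lower bounds of its members.

To learn a union, learn each member to accuracy $0.9\epsilon$ and select among the outputs using $\widetilde O(1/\epsilon^2)$ further rounds. By Theorem 4.2, the total number of rounds is

$$
\widetilde O\Big(\max_j\frac{b_j}\epsilon\Big(W_j+\frac1\epsilon\Big)\Big),\qquad
W_j=\begin{cases}L_j&\text{if }g_j\ge2/\epsilon,\\ g_jL_j&\text{otherwise.}\end{cases}\tag{3}
$$

*Proof of Theorem 1.2.* First let a $K$-profile $\psi$ be given. For each power of two $g\in[2,K/2]$, let $L_g$ be the largest power of two not exceeding $\max(2,\psi(g)/g)$. The profile inequalities give

$$
gL_g\le K,\qquad\psi(g)/2\le gL_g\le2\psi(g),\qquad L_g\le2\psi(1).
$$

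Let $\mathcal H$ be the union of the classes $\mathcal H(g,L_g,b)$ with $b=K^{20}$. Then $b\le d\le\log|\mathcal H|=\widetilde O(b)$. In (3), each $W_j+1/\epsilon$ is $O(\psi(2/\epsilon))$, which proves the upper bound in (1).

For the lower bound, put $u=1/(32\epsilon)$. If $u>K/2$, then $\psi(u)\le2u$ and (F1) suffices. Otherwise let $g$ be the least power of two that is at least $\max(u,2)$. Then $g\le K/2$ and $\epsilon\le1/(16g)$. Theorem 4.3 gives $m_{\mathcal H}(\epsilon)=\Omega(b\psi(g)/\epsilon)$, and $\psi(g)\ge\psi(u)$.

Now let a class $\mathcal H$ be given, and define the nondecreasing function

$$
\varphi_{\mathcal H}(u)=\sup_{1\le v\le u}\frac{m_{\mathcal H}(1/(16v))}v.
$$

By (F1) and Lemma 3.3,

$$\Omega(du)\le\varphi_{\mathcal H}(u)\le\widetilde O\big(\min\{u\varphi_{\mathcal H}(1),\,d(K+u)\}\big).$$

Hence the function

$$
\psi(u)=\max\Big\{u,\ \min\Big\{\frac{\varphi_{\mathcal H}(u)}d,\ \frac{u\varphi_{\mathcal H}(1)}d,\ K\Big\}\Big\},
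$$

which is a $K$-profile, satisfies $\varphi_{\mathcal H}(u)=\widetilde\Theta(d\psi(u))$. By definition, $m_{\mathcal H}(\epsilon)\le\varphi_{\mathcal H}(1/(16\epsilon))/(16\epsilon)$. By Lemma 3.1, $m_{\mathcal H}(\epsilon)=\Omega(\varphi_{\mathcal H}(1/(32\epsilon))/\epsilon)$. These two bounds give (1). ∎

*Proof of Theorem 1.3.* Take $q_0\ge16$ large enough for the construction. For $j=0,\dots,t$, set

$$
g_j=q^{j+1},\qquad L_j=K/g_j,\qquad b_j=K^{20}q^j,\qquad\epsilon_j=1/(8g_j).
$$

Let $\mathcal H_j=\mathcal H(g_j,L_j,b_j)$ and $\mathcal H_{-j}=\bigcup_{i\ne j}\mathcal H_i$, all on one product instance space. Theorem 4.3 gives $m_{\mathcal H_j}(\epsilon_j)=\Omega(b_jK/\epsilon_j)$.

We bound $m_{\mathcal H_{-j}}(\epsilon_j)$ using (3).

- If $i<j$, then $b_i\le b_j/q$ and $W_i+1/\epsilon_j\le2K$.
- If $i>j$, then $g_i\ge2/\epsilon_j$, so $W_i=L_i$. Both $b_iL_i=b_jK/q^{j+1}$ and $b_ig_j=b_jq^{i+1}$ are at most $b_jK/q$.

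Thus $m_{\mathcal H_{-j}}(\epsilon_j)=\widetilde O(b_jK/(q\epsilon_j))$. For every $j$ we obtain

$$
m_{\mathcal H_j}(\epsilon_j)\ge\frac q{\log^CK}\,m_{\mathcal H_{-j}}(\epsilon_j).
$$

If $\dim_r(\mathcal H_j)>\dim_r(\mathcal H_{-j})$, monotonicity makes $j$ the unique maximizer of $i\mapsto\dim_r(\mathcal H_i)$. So each of the $t$ dimensions has this property for at most one of the $t+1$ indices. Choose an index $j$ for which none has it, and take $\mathcal H=\mathcal H_j$, $\mathcal H'=\mathcal H_{-j}$ and $\epsilon=\epsilon_j$. ∎

**Remark 4.6 (The exponent is nearly optimal).** There are $t$ monotone dimensions that determine $\varphi_{\mathcal H}$ at integers within a factor $\widetilde O(K^{1/t})$. They therefore determine $m_{\mathcal H}$ within this factor, up to a constant rescaling of $\epsilon$.

Put $q=K^{1/t}$. For each residue $r$ modulo $t$, let $k$ be the largest integer congruent to $r$ with $q^k\le\varphi_{\mathcal H}(K)$. Let $u$ be the least positive integer with $\varphi_{\mathcal H}(u)\ge q^k$. The number $k+1/u$ is monotone in $\mathcal H$ and determines both $k$ and $u$.

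Together these numbers record where $\varphi_{\mathcal H}$ first reaches each of the $t$ highest powers of $q$ that it reaches on $[1,K]$. Below the lowest of those powers, use $\varphi_{\mathcal H}(1)=\widetilde\Omega(\varphi_{\mathcal H}(K)/K)$. For $u\ge K$, use $\varphi_{\mathcal H}(u)=\widetilde\Theta(u\varphi_{\mathcal H}(K)/K)$. Both estimates follow from (F1).

## 5 Conclusion and Future Directions

Up to logarithmic factors, one dimension describes realizable bandit learning and two describe agnostic learning with full labels. No fixed number of monotone dimensions describes agnostic bandit learning. Its sample complexity can follow any $K$-profile and can jump by $\widetilde\Theta(\sqrt K)$ within a vanishing relative window of $\epsilon$.

Two questions remain. Theorem 1.3 does not exclude a dimension that itself depends on $\epsilon$, although such a dimension would have to detect the list-decoding threshold in Lemma 4.1. Also, our classes have $d\ge K^{20}$, and we do not know how large the jump can be when $d$ is comparable to $K$.

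## A Deferred Proofs

Both proofs use a version of the procedure of [CEH+25, ECC+26] that keeps only a few of the sets it samples.

**Lemma A.1 (Covering).** Let $\mathcal F$ be a finite nonempty family of subsets of a list $\mu$ of width at most $L\le K$, and let $k\ge1$ be an integer. In $O(kL\ln(2|\mathcal F|)\lceil\log(1/\delta)\rceil)$ rounds one can select a multiset of at most $k'=4k\lceil\log(1/\delta)\rceil$ members of $\mathcal F$ such that, with probability $1-\delta$,

$$
\max_{F\in\mathcal F}\ \mathbb E_{\mathcal D}\Big[\frac{\mathbf 1_F}{1+N}\Big]\le\frac{24+8\ln(1+k)}k.
$$

Here $N(x,y)$ is the number of selected sets containing $(x,y)$.

*Proof.* Put $T=kL\lceil\ln(2|\mathcal F|)\rceil$ and $\pi=k/T$. In round $t\le T$, guess so that each label in $\mu(x_t)$ has probability $1/L$. With $N_t$ denoting the current count, define

$$
r_t(F)=\frac{\mathbf 1\{\hat y_t=y_t,\ (x_t,\hat y_t)\in F\}}{1+N_t(x_t,\hat y_t)},\qquad a_t(F)=\mathbb E_{\mathcal D}\Big[\frac{\mathbf 1_F}{1+N_t}\Big].
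$$

The reward $r_t(F)\in[0,1]$ is observed and has conditional mean $a_t(F)/L$. Let $R_t=\sum_{j<t}r_j$ and $p_t(F)\propto2^{R_t(F)}$. At the end of round $t$, with probability $\pi$, select an independent draw from $p_t$.

The potential $\mathbb E_{\mathcal D}\sum_{j=1}^{N_t}1/j$ increases by $\pi\langle p_t,a_t\rangle$ in conditional expectation. The expected number of selections is $k$, so Jensen's inequality gives

$$
\sum_t\mathbb E\langle p_t,a_t\rangle\le\frac{1+\ln(1+k)}\pi.
$$

Since $2^r\le1+r$ on $[0,1]$, tracking $\sum_F2^{R_t(F)}$ gives

$$
\ln2\cdot\max_FR_{T+1}(F)\le\ln|\mathcal F|+\sum_t\langle p_t,r_t\rangle.
$$

Since $2^{-r}\le1-r/2$ on $[0,1]$, each variable $2^{-R_{T+1}(F)}\exp(\sum_ta_t(F)/(2L))$ has expectation at most $1$. Summing over $F$ and applying Jensen's inequality,

$$
\mathbb E\max_F\Big(\frac1{2L}\sum_ta_t(F)-R_{T+1}(F)\ln2\Big)\le\ln|\mathcal F|.
$$

As $a_t(F)$ is nonincreasing in $t$, these three bounds imply

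$$
\mathbb E\max_Fa_{T+1}(F)\le\frac{4L\ln|\mathcal F|}T+\frac{2+2\ln(1+k)}k\le\frac{6+2\ln(1+k)}k.
$$

By Markov's inequality, with probability at least $1/2$ the run selects at most $4k$ sets and satisfies the required bound. Make $\lceil\log(1/\delta)\rceil$ independent runs, discard those with more than $4k$ sets, and merge the rest. ∎

### A.1 Proof of Lemma 3.2

We may assume $L\le K$. Apply Lemma A.1 to $\mathcal G$ and its union $\mu$, with $k=\lceil1/\eta\rceil$ and failure probability $\delta/2$. The selected sets are partial functions, so $\sum_yN(x,y)\le k'$. We can therefore guess from a distribution satisfying

$$q(y\mid x)\ge\frac{1+N(x,y)}{L+k'}\qquad\text{for all }y\in\mu(x).$$

The estimator $\mathbf 1\{\hat y=y=h(x)\}/q(\hat y\mid x)$ has mean $\mathcal D(h)$ and is bounded by $L+k'=\widetilde O(L+1/\eta)$. Its second moment is at most

$$(L+k')\,\mathbb E_{\mathcal D}\Big[\frac{\mathbf 1_h}{1+N}\Big]=\widetilde O(L\eta+1).$$

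Bernstein's inequality and a union bound over $\mathcal G$ finish the proof. ∎

### A.2 Proof of Lemma 3.3

We first note that $m_{\mathcal H}(1/16)=\Omega(B)$. This follows from (F2) unless $B$ is attained only at a single instance. In that case the instance has $B+1$ possible labels, and $m$ guesses followed by an output find a uniformly random one with probability at most $(m+1)/(B+1)$. In particular $B=\widetilde O(Kd)$ by (F1), so powers of $\log B$ may be hidden.

It remains to learn in $\widetilde O(B/\epsilon^2)$ rounds. We shrink lists as in ListCascade, using Lemma A.1 in each epoch. Put $\eta=\epsilon/(2\log K+4)$, and fix $h^*\in\mathcal H$ within $\eta$ of the best accuracy.

**Finite families of lists.** We use the compression argument of [CEH+25]. For an integer $\ell\ge1$, let $n_\ell=\lceil24B\log K/\ell\rceil$. Draw $T$ unlabeled instances, and put $R=\lfloor\log T\rfloor+1$. Let $\mathcal F_\ell$ consist of all unions of $R$ outputs of the learner in (F3), each trained on a realizably labeled $n_\ell$-tuple of these instances. Its members have width at most $R\ell$, and $|\mathcal F_\ell|\le(TK)^{Rn_\ell}$.

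Label the instances by $h^*$. Applying (F3) to the uniform distribution on those not yet covered shows that some tuple covers at least half of them. Hence some $R$ tuples cover them all.

For a fixed choice of indices, a union that misses $h^*(x)$ with probability greater than $\eta$ covers the remaining instances with probability at most $e^{-\eta(T-Rn_\ell)}$. There are at most $T^{Rn_\ell}$ choices of indices. We can thus choose $T=\widetilde O(B/\eta)$, independently of $\ell$, so that with probability $1-\eta$ some $F\in\mathcal F_\ell$ has $\mathcal D(h^*\setminus F)\le\eta$.

**Shrinking the list.** Choose $k=\widetilde O(1/\eta)$ so that the bound in Lemma A.1 is at most $\eta$, and use $\delta=\eta$. Start with $\mu(x)=\{h(x):h\in\mathcal H\}$, which has width at most $\min(K,B+1)$.

While the current width $L$ is at least $2k'R$, set $\ell=\lfloor L/(2k'R)\rfloor$ and draw a fresh family $\mathcal F_\ell$. Apply Lemma A.1 to $\{F\cap\mu:F\in\mathcal F_\ell\}$, and replace $\mu$ by the union of the selected sets.

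The new width is at most $k'R\ell\le L/2$. Except with probability $2\eta$, the quantity $\mathcal D(h^*\cap\mu)$ decreases by at most $2\eta$. The epoch uses $T+\widetilde O(kLn_\ell)=\widetilde O(B/\eta^2)$ rounds. After at most $\log K$ epochs, the width is $\widetilde O(1/\eta)$.

**The final predictor.** Draw $\widetilde O(d/\eta)$ unlabeled instances, and keep one hypothesis for each restriction of $\mathcal H$ to them. By (F4), the resulting subclass has logarithmic size $\widetilde O(d)$. With probability $1-\eta$, it contains a hypothesis that disagrees with $h^*$ on mass at most $\eta$.

Apply Lemma 3.2, with $\delta=\eta$, to the partial functions $h\cap\mu$ from this subclass. Output a total extension of the one with the best estimate. This takes $\widetilde O(d/\eta^2)$ rounds and loses at most $3\eta$.

The total loss is at most $(2\log K+4)\eta=\epsilon$, and the failure probability is at most $(2\log K+2)\eta\le1/16$. Since $d\le B$, the total number of rounds is $\widetilde O(B/\epsilon^2)$. ∎
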